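# A Short Proof of the Major–Révész Limit Theorem for the Robbins–Monro Approximation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider a real function $M$ with a single root, which we place at $0$, and suppose that each evaluation of $M$ is disturbed by a random error. The procedure of Robbins and Monro ([1]) starts from a real number $X_1$ and seeks the root by the rule

$$X_{n+1}=X_n-\frac1n\bigl(M(X_n)+Y_n\bigr)\qquad(n=1,2,\dots),\tag{1}$$

where $Y_n$ is the error made at the point $X_n$.

Under the conditions recalled in Section 2, Blum ([2]) showed that $X_n\to0$ almost surely. The speed depends on $\alpha=M'(0)$. For $\alpha>\frac12$, conditions for the asymptotic normality of $\sqrt n\,X_n$ were given by Chung ([3]) and Sacks ([4]).

Major and Révész ([5]) treated $0<\alpha\le\frac12$. For $\alpha=\frac12$ the right norming is $\sqrt{n/\log n}$. For $\alpha<\frac12$ the sequence $n^\alpha X_n$ has an almost sure limit $Z$. If $M$ is smooth enough and the errors are regular near the root, then $X_n$ is a polynomial in $Zn^{-\alpha}$ plus an asymptotically normal term of order $n^{-1/2}$.

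Their proof first obtains a rough rate of convergence. It then inserts each approximation of $X_n$ into the nonlinear part of (1) to get the next one, and the general induction is only indicated. Zhang ([6]) proved the first order results in any dimension and under weaker assumptions, again starting from a rough rate. Maulik, Roy and Sadhukhan ([7], Theorems 4.8 and 4.10) supplied detailed proofs of the higher order expansions, with formulas for the coefficients.

The proof given here needs neither a preliminary rate nor an induction on the order. We solve the equation $\varphi'M=\alpha\varphi$ near the root. One application of Taylor's formula shows that $n^\alpha\varphi(X_n)$ is a martingale up to an absolutely convergent series, and the expansions of all orders are then Taylor expansions of the non-random function $\varphi^{-1}$. The two known probabilistic facts that we need, Blum's theorem and a central limit theorem, are proved as well.

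One family of statements in [5], Theorems 6 and $3k+3$ ($k\ge1$), is false under the printed smoothness assumption, as Theorem 4 below shows. We prove it in two corrected forms: with the printed assumption and a non-polynomial centring, and with the printed centring and a stronger bound on the Taylor remainder of $M$. All the other theorems of [5] are proved under their original assumptions.

The change of variable is the classical linearization at an attracting fixed point (Koenigs [8], Sternberg [9]). A related transformation, by the integral of the reciprocal drift, was used for stochastic growth processes by Keller, Kersting and Rösler ([10]). Obtaining normal fluctuations about a random limit from the tail of a martingale is also a known device; see Heyde ([11]) and, for a model with linear drift, Kubota and Takei ([12]). The contribution of this note is to reduce the whole theorem of [5] to such a linear situation in one step.

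## 2. Results

Write $E_n$ for conditional expectation given $Y_1,\dots,Y_{n-1}$; these variables determine $X_n$. Throughout, $M$ is a Borel function and the seven conditions of [5] are in force.

*Condition 1.* Given $Y_1,\dots,Y_{n-1}$, the error $Y_n$ has distribution function $H(\,\cdot\mid X_n)$.

*Condition 2.* $E_nY_n=0$.

*Condition 3.* $|M(x)|\le c+d|x|$ for some constants $c,d$.

*Condition 4.* $E_nY_n^2\le K^2$ for some constant $K$.

*Condition 5.* $M(0)=0$, and $xM(x)>0$ for $x\ne0$.

*Condition 6.* $|M|$ is bounded away from zero on every compact set not containing $0$.

*Condition 7.* $M''(0)$ exists; that is, $M'$ exists near $0$ and is differentiable at $0$.

We always suppose that $0<\alpha=M'(0)\le\frac12$. As in [5], the statements on convergence in law (denoted by $\Rightarrow$) also require

$$\sigma^2(x)=\int y^2\,dH(y\mid x)\to\sigma^2=\sigma^2(0)\qquad(x\to0)\tag{2}$$

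and

$$\lim_{A\to\infty}\ \lim_{\varepsilon\searrow0}\ \sup_{|x|\le\varepsilon}\int_{|y|\ge A}y^2\,dH(y\mid x)=0.\tag{3}$$

We begin with the critical value of $\alpha$.

**Theorem 1.** *If $\alpha=\frac12$ and* (2), (3) *hold, then*

$$\sqrt{\frac n{\log n}}\;X_n\Rightarrow\mathcal N(0,\sigma^2).$$

To describe the case $\alpha<\frac12$, fix a small $\delta>0$ and put

$$\varphi(x)=x\exp\int_0^x\Bigl(\frac{\alpha}{M(u)}-\frac1u\Bigr)du\qquad(|x|\le\delta).\tag{4}$$

Continue $\varphi$ to the whole line along its tangents at $\pm\delta$. By Lemma 3 below, $\varphi$ has an inverse $\psi$.

**Theorem 2.** *If $\alpha<\frac12$, then $n^\alpha X_n$ converges almost surely to a finite random variable $Z$. Moreover:*

(a) *for every $\beta<\frac12$,*
$$n^\beta\bigl(X_n-\psi(Zn^{-\alpha})\bigr)\to0\quad\text{almost surely};$$

(b) *if* (2) *and* (3) *hold, then*
$$\sqrt n\,\bigl(X_n-\psi(Zn^{-\alpha})\bigr)\Rightarrow\mathcal N\Bigl(0,\frac{\sigma^2}{1-2\alpha}\Bigr).$$

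Smoothness beyond Condition 7 is needed only to replace $\psi$ by a polynomial.

**Theorem 3.** *Let $1<r\le\frac1{2\alpha}$, let $m$ be the integer part of $r$, and suppose that*

$$M(x)=\sum_{j=1}^m\frac{\alpha_j}{j!}x^j+o(|x|^r)\qquad(x\to0),\tag{5}$$

*where $\alpha_1=\alpha$. Then there are constants $c_1,\dots,c_m$, depending only on $\alpha_1,\dots,\alpha_m$, such that*

$$R_n=X_n-\sum_{j=1}^mc_jZ^jn^{-j\alpha}$$

*has the following properties:*

(a) *if $r\alpha<\frac12$, then $n^{r\alpha}R_n\to0$ almost surely;*

(b) *if $r\alpha=\frac12$ and* (2), (3) *hold, then $\sqrt n\,R_n\Rightarrow\mathcal N\bigl(0,\sigma^2/(1-2\alpha)\bigr)$.*

*Here $c_1=1$ and, if $m\ge2$, $c_2=\alpha_2/(2\alpha)$.*

By Taylor's formula, (5) holds with $\alpha_j=M^{(j)}(0)$ whenever $M^{(l)}(0)$ exists for some integer $l\ge r$. Theorems 1 and 2 of [5] are contained in Theorems 1 and 2 above. The others correspond to the following cases of Theorem 3, where $k\ge1$.

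| Theorem of [5] | Range of $\alpha$ | Case | Sufficient for (5) |
|---|---|---|---|
| $3$ | $\frac14<\alpha<\frac12$ | (b), $r=\frac1{2\alpha}$ | Condition 7 |
| $4$ and $3k+1$ | $\alpha=\frac1{2(k+1)}$ | (b), $r=k+1$ | $M^{(k+1)}(0)$ exists |
| $5$ and $3k+2$ | $\alpha<\frac1{2(k+1)}$ | (a), $r=k+1$ | $M^{(k+1)}(0)$ exists |
| $6$ and $3k+3$ | $\frac1{2(k+2)}<\alpha<\frac1{2(k+1)}$ | (b), $r=\frac1{2\alpha}$ | $M^{(k+2)}(0)$ exists |

(In the display of Theorem $3k+2$ of [5], the terms $c_kZ^k$ and $Z_{k+1}$ are misprints for $n^\alpha c_kZ^k$ and $Z^{k+1}$.)

For the last row, [5] assumes only $k+1$ derivatives. However, formula (8) there, which concerns $k=1$, uses more than the available remainder $o(x^2)$. The version for elephant random walks in [7] (Theorem 2.14) does assume $k+2$ derivatives in this range. Our last theorem shows that $k+1$ derivatives do not suffice, and that the exponent $\frac1{2\alpha}$ in (5) cannot be lowered in this range. It is not used in the other proofs.

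**Theorem 4.** *Let $k\ge1$ be an integer, $\frac1{2(k+2)}<\alpha<\frac1{2(k+1)}$ and $k<p<\frac1{2\alpha}-1$. Let*

$$M(x)=\alpha x\bigl(1+\min(1,|x|^p)\bigr),$$

*and let the $Y_n$ be independent and equal to $\pm1$ with probability $\frac12$ each. Then Conditions* 1–7, (2) *and* (3) *hold and $M^{(k+1)}(0)$ exists, but there is no polynomial $Q$ for which $\sqrt n\,(X_n-Q(Zn^{-\alpha}))$ converges in law.*

## 3. Lemmas

Lemmas 1 and 2 are standard and are proved for completeness. The first is Blum's theorem, with the supermartingale proof of Robbins and Siegmund ([13]). The second is a simple case of the martingale central limit theorem (compare [4]), with the usual proof by characteristic functions.

**Lemma 1.** *$X_n\to0$ almost surely.*

*Proof.* By Conditions 2–4 there is a constant $C>0$ such that

$$E_n(1+X_{n+1}^2)\le\Bigl(1+\frac C{n^2}\Bigr)(1+X_n^2)-\frac2nX_nM(X_n).$$

Hence, by Condition 5,

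$$(1+X_n^2)\prod_{j\ge n}\Bigl(1+\frac C{j^2}\Bigr)+\sum_{j<n}\frac2jX_jM(X_j)$$

is a non-negative supermartingale, and it converges almost surely. Thus $\sum X_jM(X_j)/j<\infty$ and $X_n^2$ has a finite limit. By Condition 6, a positive limit would make the series diverge. ∎

**Lemma 2.** *Assume* (2) *and* (3). *Let $\xi_j=f(X_j)Y_j$, where $f$ is bounded and continuous and $f(0)=1$. If the real numbers $a_{nj}$ satisfy $\sup_j|a_{nj}|\to0$ and $\sum_ja_{nj}^2\to s^2<\infty$, then*

$$\sum_ja_{nj}\xi_j\Rightarrow\mathcal N(0,s^2\sigma^2).$$

*Proof.* We have $E_j\xi_j=0$. By Lemma 1, (2) and bounded convergence, $d_j=E|E_j\xi_j^2-\sigma^2|\to0$. Also

$$E(Y_j^2;|Y_j|\ge A)\le\sup_{|x|\le\varepsilon}\int_{|y|\ge A}y^2\,dH(y\mid x)+K^2P(|X_j|>\varepsilon).$$

Letting $j\to\infty$, $\varepsilon\to0$ and $A\to\infty$ in this order, we see that the $Y_j^2$, and hence the $\xi_j^2$, are uniformly integrable. Therefore

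$$g(u)=\sigma^4u^2+\sup_jE\bigl(\xi_j^2\min(1,|u\xi_j|)\bigr)\to0\qquad(u\to0).$$

The inequalities $|e^{iy}-1-iy+y^2/2|\le\min(y^2,|y|^3)$ and $|e^{-v}-1+v|\le v^2$ $(v\ge0)$ give

$$E\bigl|E_je^{iu\xi_j}-e^{-\sigma^2u^2/2}\bigr|\le u^2\bigl(g(u)+d_j\bigr).$$

Fix $t$ and put $u_j=ta_{nj}$. Successive conditioning yields

$$\Bigl|E\exp\Bigl(i\sum_ju_j\xi_j\Bigr)-\exp\Bigl(-\frac{\sigma^2}2\sum_ju_j^2\Bigr)\Bigr|\le\sum_ju_j^2\bigl(g(u_j)+d_j\bigr),$$

first for finite sums and then, by convergence in $L^2$, for infinite ones. As $n\to\infty$ the right side tends to $0$, because $\sum u_j^2$ is bounded, $\sup|u_j|\to0$ and $d_j\to0$. Lévy's continuity theorem finishes the proof. ∎

The other two lemmas involve no probability.

**Lemma 3.** *If $\delta$ is small enough, then $\varphi$ is well defined, $\varphi(0)=0$, $\varphi'(0)=1$, the derivative $\varphi'$ is positive, bounded and Lipschitz on the whole line, and*

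$$\varphi'(x)M(x)=\alpha\varphi(x)\qquad(|x|\le\delta).\tag{6}$$

*The inverse $\psi$ is defined and continuously differentiable on the whole line, with $\psi(0)=0$ and $\psi'(0)=1$.*

*Proof.* Condition 7 gives $M'(x)=\alpha+O(|x|)$ and $M(x)=\alpha x+O(x^2)$. So for small $\delta$ the integrand in (4) is bounded and continuous on $0<|u|\le\delta$, and $\varphi'(0)=1$. For $0<|x|\le\delta$, differentiation gives

$$\varphi'=\frac{\alpha\varphi}M>0,\qquad\varphi''=\varphi'\,\frac{\alpha-M'}M.$$

The first expression tends to $1$ as $x\to0$, and the second is bounded. Hence $\varphi'$ is Lipschitz on $[-\delta,\delta]$. On either side of this interval $\varphi'$ is a positive constant, and the remaining assertions follow. ∎

**Lemma 4.** *If* (5) *holds with $r>1$, then*

$$\psi(t)=\sum_{j=1}^mc_jt^j+o(|t|^r)\qquad(t\to0),$$

*where the $c_j$ depend only on $\alpha_1,\dots,\alpha_m$. Here $c_1=1$ and, if $m\ge2$, $c_2=\alpha_2/(2\alpha)$.*

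*Proof.* Let $\tilde M$ be the polynomial in (5), and define $\tilde\varphi$ near $0$ by (4) with $\tilde M$ in place of $M$. The integrand is now a rational function with no pole at $0$. So $\tilde\varphi$ is analytic and has an analytic local inverse $\tilde\psi(t)=\sum_{j\ge1}c_jt^j$ with $c_1=1$. By (5),

$$\log\frac{\tilde\varphi(x)}{\varphi(x)}=\alpha\int_0^x\frac{M(u)-\tilde M(u)}{M(u)\tilde M(u)}\,du=\int_0^xo(|u|^{r-2})\,du=o(|x|^{r-1}).$$

Thus $\tilde\varphi(x)=\varphi(x)+o(|x|^r)$. Put $x=\psi(t)\sim t$ and apply $\tilde\psi$. Since $m+1>r$, we get

$$\psi(t)=\tilde\psi\bigl(t+o(|t|^r)\bigr)=\sum_{j=1}^mc_jt^j+o(|t|^r).$$

Finally, (6) for $\tilde M$ reads $\alpha t\tilde\psi'(t)=\tilde M(\tilde\psi(t))$, from which the $c_j$ can be computed. For $m\ge2$ the coefficient of $t^2$ gives $2\alpha c_2=\alpha c_2+\alpha_2/2$. ∎

## 4. Proofs

In this section the symbols $O$ and $o$ refer to $n\to\infty$ along almost every sample path. Put

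$$W_n=n^\alpha\varphi(X_n),\qquad\xi_n=\varphi'(X_n)Y_n.$$

The $\xi_n$ are martingale differences with bounded variances, of the form considered in Lemma 2. By Lemma 1 we have $n^\alpha X_n=(1+o(1))W_n$, and $|X_n|\le\delta$ for all large $n$. Since $\varphi'$ is Lipschitz on the whole line, Taylor's formula, (1) and (6) give

$$\varphi(X_{n+1})=\Bigl(1-\frac\alpha n\Bigr)\varphi(X_n)-\frac{\xi_n}n+O\Bigl(\frac{1+Y_n^2}{n^2}\Bigr).$$

Multiply by $(n+1)^\alpha=n^\alpha\bigl(1+\alpha/n+O(n^{-2})\bigr)$. As $\varphi(X_n)=O(1)$ and $\xi_n=O(1+Y_n^2)$, the result is

$$W_{n+1}=W_n-n^{\alpha-1}\xi_n+\rho_n,\qquad\rho_n=O\bigl(n^{\alpha-2}(1+Y_n^2)\bigr).\tag{7}$$

The series $\sum n^{-3/2}(1+Y_n^2)$ has finite expectation, so

$$\sum_nn^{\frac12-\alpha}|\rho_n|<\infty\quad\text{almost surely}.\tag{8}$$

It remains to sum (7).

*Proof of Theorem 1.* By (7) and (8),

$$W_n=-\sum_{j<n}j^{-1/2}\xi_j+O(1).$$

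Apply Lemma 2 with $a_{nj}=-(j\log n)^{-1/2}$ for $j<n$ and $a_{nj}=0$ otherwise. Then $s^2=1$, so $W_n/\sqrt{\log n}\Rightarrow\mathcal N(0,\sigma^2)$. The theorem follows because $\sqrt n\,X_n=(1+o(1))W_n$. ∎

*Proof of Theorem 2.* For every $\beta<\frac12$ the partial sums of $\sum j^{\beta-1}\xi_j$ form a martingale bounded in $L^2$, so this series converges almost surely. Taking $\beta=\alpha$, we see from (7) and (8) that $W_n$, and with it $n^\alpha X_n$, has a finite limit $Z$.

By (8), $\sum_{j\ge n}|\rho_j|=o(n^{\alpha-1/2})$. Summing (7) from $n$ to infinity and dividing by $n^\alpha$, we therefore obtain

$$\varphi(X_n)-Zn^{-\alpha}=T_n+o(n^{-1/2}),\qquad T_n=n^{-\alpha}\sum_{j\ge n}j^{\alpha-1}\xi_j.\tag{9}$$

Both $\varphi(X_n)$ and $Zn^{-\alpha}$ tend to $0$. The mean value theorem for $\psi$ thus gives

$$X_n-\psi(Zn^{-\alpha})=(1+o(1))\,T_n+o(n^{-1/2}).\tag{10}$$

For (a) we may assume $\alpha\le\beta<\frac12$. The weights $(j/n)^{\alpha-\beta}$, $j\ge n$, are positive, non-increasing and at most $1$. By Abel's inequality,

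$$n^\beta|T_n|=\Bigl|\sum_{j\ge n}(j/n)^{\alpha-\beta}\,j^{\beta-1}\xi_j\Bigr|\le\sup_{l\ge n}\Bigl|\sum_{j=n}^lj^{\beta-1}\xi_j\Bigr|\to0.$$

For (b) apply Lemma 2 with $a_{nj}=n^{\frac12-\alpha}j^{\alpha-1}$ for $j\ge n$ and $a_{nj}=0$ otherwise. Here $\sup_ja_{nj}=n^{-1/2}$ and $\sum_ja_{nj}^2\to1/(1-2\alpha)$, so

$$\sqrt n\,T_n\Rightarrow\mathcal N\Bigl(0,\frac{\sigma^2}{1-2\alpha}\Bigr).\tag{11}$$

Both assertions now follow from (10). ∎

*Proof of Theorem 3.* Lemma 4 with $t=Zn^{-\alpha}$ gives

$$R_n=X_n-\psi(Zn^{-\alpha})+o(n^{-r\alpha}).$$

In case (a) use Theorem 2(a) with $\beta=r\alpha$. In case (b) use Theorem 2(b). ∎

*Proof of Theorem 4.* Since $k<p<k+1$, the function $x|x|^p$ has $k+1$ continuous derivatives. Conditions 1–7, (2) and (3) are then immediate, with $\sigma=1$. Near $0$, formula (4) gives

$$\varphi(x)=x(1+|x|^p)^{-1/p},\qquad\psi(t)=t(1-|t|^p)^{-1/p}.$$

Hence $\psi(t)-t\sim t|t|^p/p$ as $t\to0$. Because $p$ is not an integer, every polynomial $Q$ satisfies $|\psi(t)-Q(t)|\ge|t|^{p+1}/(2p)$ for all small $t$. As $(p+1)\alpha<\frac12$, it follows that

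$$\sqrt n\,\bigl|\psi(Zn^{-\alpha})-Q(Zn^{-\alpha})\bigr|\to\infty\quad\text{on }\{Z\ne0\}.$$

By Theorem 2(b), the sequence $\sqrt n\,(X_n-Q(Zn^{-\alpha}))$ is therefore not tight, provided that $P(Z\ne0)>0$.

Suppose instead that $Z=0$ almost surely. The variables

$$\sqrt n\,T_n\arctan\bigl(\sqrt n\,\varphi(X_n)\bigr)$$

are bounded in $L^2$, and they have mean zero because $E_nT_n=0$. By (9) and (11) they converge in law to $G\arctan G$, where $G$ is a non-degenerate normal variable. Thus $E(G\arctan G)=0$, which is impossible. ∎

## References

1. Robbins, H., Monro, S.: A stochastic approximation method. Ann. Math. Statist. **22**, 400–407 (1951)
2. Blum, J.R.: Approximation methods which converge with probability one. Ann. Math. Statist. **25**, 382–386 (1954)
3. Chung, K.L.: On a stochastic approximation method. Ann. Math. Statist. **25**, 463–483 (1954)
4. Sacks, J.: Asymptotic distribution of stochastic approximation procedures. Ann. Math. Statist. **29**, 373–405 (1958)
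5. Major, P., Révész, P.: A limit theorem for the Robbins-Monro approximation. Z. Wahrscheinlichkeitstheorie verw. Geb. **27**, 79–86 (1973)
6. Zhang, L.-X.: Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. Ann. Appl. Probab. **26**, 3630–3658 (2016); arXiv:1602.05708
7. Maulik, K., Roy, P., Sadhukhan, T.: Asymptotic properties of generalized elephant random walks. arXiv:2406.19383 (2024)
8. Koenigs, G.: Recherches sur les intégrales de certaines équations fonctionnelles. Ann. Sci. École Norm. Sup. (3) **1**, Supplément, 3–41 (1884)
9. Sternberg, S.: Local $C^n$ transformations of the real line. Duke Math. J. **24**, 97–102 (1957)
10. Keller, G., Kersting, G., Rösler, U.: On the asymptotic behaviour of discrete time stochastic growth processes. Ann. Probab. **15**, 305–343 (1987)
11. Heyde, C.C.: On central limit and iterated logarithm supplements to the martingale convergence theorem. J. Appl. Probab. **14**, 758–775 (1977)
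12. Kubota, N., Takei, M.: Gaussian fluctuation for superdiffusive elephant random walks. J. Stat. Phys. **177**, 1157–1171 (2019); arXiv:1909.02834
13. Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics, pp. 233–257. New York: Academic Press 1971
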